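# SGORNN REVISITED: A COUNTEREXAMPLE TO THE GENERALIZATION BOUND AND SHORT PROOFS OF CORRECTED BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Scalar Gated Orthogonal Recurrent Neural Networks (SGORNN) combine an orthogonal recurrent matrix with two scalar gates $\alpha,\beta$. The main theorem of the paper introducing them asserts that the constraint $\beta\le1-2\alpha$ gives a generalization gap independent of the hidden width $h$. We do not give a simpler proof of that theorem in its intended, uniform sense, because in that sense it is false. We give an explicit counterexample in which only the recurrent matrix is trained. For a model fixed before the sample is drawn, the inequality is immediate from Hoeffding's inequality. We prove the uniform inequality, with its original constants, under the constraint $\beta\le1-2\alpha\sqrt h$, using one scalar recursion. The counterexample shows that this $\sqrt h$ is necessary up to logarithmic factors. Finally, one perturbation estimate gives both a width-dependent bound under the original constraint and a shorter proof of the SGORNN gradient theorem at full strength.

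## 1 INTRODUCTION

Recurrent Neural Networks (RNN) apply the same matrix at every time step, so bounds on their gradients and capacity tend to grow exponentially with the sequence length. FastRNN (Kusupati et al., 2019) controls this growth with scalar gates, under a condition involving the Frobenius norm of the recurrent matrix. The SGORNN paper, cited below as [S], makes that matrix orthogonal. Its Theorem 1 in effect replaces the Frobenius norm $\sqrt h$ by the spectral norm $1$.

The replacement rests on Equation 20 of [S], which removes a ReLU $\sigma$ from inside a Euclidean norm. For random signs $\epsilon_i$ and parameter-dependent vectors $\mathbf p_i$, the step has the form

$$\mathbb E\sup\Big\|\sum_i\epsilon_i\sigma(\mathbf p_i)\Big\|_2\le2\,\mathbb E\sup\Big\|\sum_i\epsilon_i\mathbf p_i\Big\|_2 .$$

The Ledoux–Talagrand contraction inequality gives this for scalars only. Maurer (2016) refuted a closely related vector inequality, and Vardi et al. (2022) showed that spectral norm control alone does not give width-independent bounds for a ReLU layer.

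Those results do not decide the theorem itself, because the orthogonal matrix of SGORNN only sees features produced by a Frobenius-bounded input layer. Magen & Shamir (2023) proved an exponential sample complexity lower bound for a Frobenius-bounded linear layer followed by a specially constructed Lipschitz function. We show that two steps of SGORNN already force superpolynomial sample complexity when the width is unrestricted. Hence Equation 20 of [S] is false, and no other argument can establish the uniform theorem.

Our positive results use established ideas. The recursion over time steps is from Kusupati et al. (2019). Normalizing ReLU units by homogeneity is from Neyshabur et al. (2015), and applying contraction inside a convex function is from Golowich et al. (2018). Covering the parameters of an RNN through a perturbation estimate is the method of Chen et al. (2019). The counterexample uses the folklore representation of parity as a sum of ReLUs.

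Section 2 states the bounds that hold, Section 3 states the counterexample, and Section 4 concludes. All proofs are in Appendix A.

## 2 SGORNN

We use the function class of [S]. An input is a sequence $\mathbf X=(\mathbf x_1,\dots,\mathbf x_T)$ in $\mathbb R^n$ with $\|\mathbf x_t\|_2\le R_{\mathbf x}$. For fixed gates $\alpha,\beta\in(0,1)$, the hidden states in $\mathbb R^h$ are

$$\mathbf h_0=\mathbf 0,\qquad \mathbf h_t=\alpha\sigma(\mathbf W\mathbf x_t+\mathbf U\mathbf h_{t-1})+\beta\mathbf h_{t-1}.\tag{1}$$

Here $\sigma$ is ReLU, $\|\mathbf W\|_F\le R_{\mathbf W}$, and $\mathbf U=\phi(\Theta)$ for a given mapping $\phi$ into the orthogonal matrices. For matrices, $\|\cdot\|_2$ is the spectral norm.

Two mappings are named in [S]. The EXPRNN mapping exponentiates a skew-symmetric matrix and has range $SO(h)$. The VPRNN mapping is $\phi(\Theta)=\mathbf R_1\mathbf Q_1\cdots\mathbf R_k\mathbf Q_k$ with $k=2\lceil\log_2h\rceil$. Each $\mathbf Q_i$ is a fixed permutation, and each $\mathbf R_i$ rotates disjoint pairs of coordinates through separate trainable angles.

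Let $\mathcal F$ be the class of predictors $f(\mathbf X)=\sigma_y(\mathbf v^\top\mathbf h_T)$ with $\|\mathbf v\|_2\le R_{\mathbf v}$, where $\sigma_y$ is a fixed 1-Lipschitz function. The loss $L$ takes values in $[0,B_L]$ and is 1-Lipschitz in the prediction. Put $\mathcal C=R_{\mathbf x}R_{\mathbf W}R_{\mathbf v}$. For an i.i.d. sample of size $m$, write

$$\operatorname{gap}(f)=\mathbb E[L(y,f(\mathbf X))]-\frac1m\sum_{i=1}^mL\big(y^{(i)},f(\mathbf X^{(i)})\big).$$

### 2.1 Generalization Bound

Theorem 1 of [S] asserts that if $\beta\le1-2\alpha$, then with probability at least $1-\delta$,

$$\operatorname{gap}(f)\le4\mathcal C\frac{\alpha T}{\sqrt m}+3B_L\sqrt{\frac{\log(2/\delta)}m}.\tag{2}$$

Its wording admits two readings. If $f$ is fixed before the sample is drawn, Hoeffding's inequality gives

$$\Pr[\operatorname{gap}(f)>s]\le\exp(-2ms^2/B_L^2)\qquad(s>0).\tag{3}$$

Taking $s=B_L\sqrt{\log(1/\delta)/(2m)}$ proves Equation 2 under this reading, but says nothing about trained models.

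The *uniform* reading requires Equation 2 to hold for all $f\in\mathcal F$ at once. This is the statement that the Rademacher argument of [S] sets out to prove, and Section 3 refutes it. Its conclusion does hold once the gate constraint is corrected.

**Theorem 1** *For any $\phi$ and any $\alpha,\beta\in(0,1)$, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$\operatorname{gap}(f)\le\frac{4\mathcal C\alpha}{\sqrt m}\sum_{s=0}^{T-1}\big(\beta+2\alpha\sqrt h\big)^s+B_L\sqrt{\frac{\log(1/\delta)}{2m}}.$$

*In particular, Equation 2 holds uniformly whenever $\beta\le1-2\alpha\sqrt h$.*

Alternatively, one can keep the original constraint and pay for the size of the model in the last term.

**Theorem 2** *Let $\beta\le1-2\alpha$ and $D=h(h+n+1)$. For any $\phi$, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$\operatorname{gap}(f)\le4\mathcal C\frac{\min(\alpha T,1)}{\sqrt m}+B_L\sqrt{\frac{D\log(1+3\sqrt m)+\log(1/\delta)}{2m}}.$$

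The proofs are in Appendices A.1 and A.2.

### 2.2 Exploding Gradients

The second theorem of [S] is correct. It follows from the same estimate as Theorem 2, in a stronger form.

**Theorem 3** *If $\beta\le1-\alpha$, the parameter gradients of the loss satisfy*

$$\Big|\frac{\partial L}{\partial\Theta_{ij}}\Big|\le\mathcal C(\alpha T)^2\Big\|\frac{\partial\phi(\Theta)}{\partial\Theta_{ij}}\Big\|_2,\qquad\Big|\frac{\partial L}{\partial\mathbf W_{ij}}\Big|\le\frac{\mathcal C\alpha T}{R_{\mathbf W}}.$$

An $h\times h$ matrix with entries bounded by $M_\phi$ has spectral norm at most $hM_\phi$. The first inequality therefore implies the bound $\mathcal CM_\phi h(\alpha T)^2$ of [S]. The second improves the corresponding bound of [S] by a factor $\sqrt h$.

For VPRNN, differentiating in one angle gives a matrix of spectral norm $1$. The factor $4h^{3/2}\log_2h$ in Corollary 1 of [S] can thus be dropped. The proof, in Appendix A.2, needs neither the unrolled backpropagation formulas nor the VPRNN Lipschitz estimate that [S] imports.

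## 3 COUNTEREXAMPLE

Take $R_{\mathbf x}=R_{\mathbf W}=R_{\mathbf v}=1$, let $\sigma_y$ be the identity, and let $L(y,\hat y)=\min(|y-\hat y|,\alpha)$. Then $\mathcal C=1$ and $B_L=\alpha$.

**Theorem 4** *Let $T\ge2$ and $\alpha,\beta\in(0,1)$. Let $K\ge4$ be a power of two, and set $m=2^{K-3}$, $h=2Km$ and $n=K-1$. Let $\phi$ be the EXPRNN mapping, or the VPRNN mapping with the fixed permutations of Appendix A.4.*

*There are a data distribution and fixed admissible $\mathbf W,\mathbf v$ with the following property. For every sample of size $m$ from this distribution, some $\Theta$ gives a predictor $f$ with zero training loss and*

$$\operatorname{gap}(f)\ge\frac{\alpha^2}{32K^2}=\frac{\alpha^2}{32(3+\log_2m)^2}.$$

Consequently, the uniform version of Equation 2 fails with probability one as soon as

$$\alpha\sqrt m>32K^2\Big(4T+3\sqrt{\log(2/\delta)}\Big).\tag{4}$$

For any fixed $\alpha,\beta,T,\delta$, this happens for all large $K$. One instance is $T=2$, $\alpha=1/4$, $\beta=\delta=1/2$ and $K=64$, where the left side exceeds $2^{28}$ and the right side is below $2^{21}$.

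The same example shows that the constraint in Theorem 1 cannot be substantially weakened.

**Corollary 1** *Let $h,n,\phi$ be as in Theorem 4, and let $\kappa\ge1$. If the constraint $\beta\le1-2\alpha\kappa$ always implies the uniform version of Equation 2 for this architecture, then*

$$\kappa\ge\frac{\sqrt h}{2200\,(\log_2h)^{5/2}}.$$

Theorem 4 is proved in Appendices A.3 and A.4, and Corollary 1 in Appendix A.5.

## 4 CONCLUSIONS

Orthogonality controls the sensitivity of SGORNN to its parameters, and this is enough for the gradient theorem. It does not give the width-independent uniform bound claimed in [S]. That bound holds under $\beta\le1-2\alpha\sqrt h$, and the factor $\sqrt h$ is optimal up to logarithms.

The counterexample uses very wide networks and, for VPRNN, a particular choice of permutations. It does not bear on the experiments of [S]. We do not claim that the dependence on $h$ and $n$ in Theorem 2 is optimal.

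## REFERENCES

[S] Anonymous. SGORNN: Combining scalar gates and orthogonal constraints in recurrent networks. Version submitted for double-blind review, 2021. All numbering refers to this version.

Minshuo Chen, Xingguo Li, and Tuo Zhao. On generalization bounds of a family of recurrent neural networks. arXiv:1910.12947, 2019.

Noah Golowich, Alexander Rakhlin, and Ohad Shamir. Size-independent sample complexity of neural networks. In *COLT*, 2018.

Aditya Kusupati, Manish Singh, Kush Bhatia, Ashish Kumar, Prateek Jain, and Manik Varma. FastGRNN: A fast, accurate, stable and tiny kilobyte sized gated recurrent neural network. arXiv:1901.02358, 2019.

Michel Ledoux and Michel Talagrand. *Probability in Banach Spaces*. Springer, 1991.

Roey Magen and Ohad Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. arXiv:2305.16475, 2023.

Andreas Maurer. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251, 2016.

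Mehryar Mohri, Afshin Rostamizadeh, and Ameet Talwalkar. *Foundations of Machine Learning*, 2nd edition. MIT Press, 2018.

Behnam Neyshabur, Ryota Tomioka, and Nathan Srebro. Norm-based capacity control in neural networks. In *COLT*, 2015.

Gal Vardi, Ohad Shamir, and Nathan Srebro. The sample complexity of one-hidden-layer neural networks. arXiv:2202.06233, 2022.

## A PROOFS OF THE THEOREMS AND THE COROLLARY

### A.1 Proof of Theorem 1

Let $\epsilon$ be uniform on $\{\pm1\}^m$. For bounded $A\subset\mathbb R^m$, put $Z(A)=\sup_{\mathbf a\in A}\langle\epsilon,\mathbf a\rangle$. We use two textbook facts.

*Scalar contraction* (Ledoux & Talagrand, 1991, Equation 4.20). Let $\psi(\mathbf a)=(\psi_i(a_i))_i$, where each $\psi_i:\mathbb R\to\mathbb R$ is 1-Lipschitz and vanishes at $0$. Then $\mathbb E\,G(Z(\psi(A)))\le\mathbb E\,G(Z(A))$ for every convex nondecreasing $G:\mathbb R\to\mathbb R$.

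*Rademacher bound for Lipschitz losses* (Mohri et al., 2018, Theorem 3.3 and Lemma 5.7). Let $\mathcal G$ be a class of real functions, evaluated with a 1-Lipschitz loss taking values in $[0,B_L]$. With probability at least $1-\delta$, the gap of every member is at most

$$\frac2m\,\mathbb E\sup_{g\in\mathcal G}\sum_i\epsilon_i\,g(\mathbf X^{(i)})+B_L\sqrt{\frac{\log(1/\delta)}{2m}},\tag{5}$$

where the expectation is over the sample and the signs.

We apply this to $g=\mathbf v^\top\mathbf h_T$, absorbing $\sigma_y$ into the loss. By positive homogeneity of Equation 1, the first term scales with $\mathcal C$. We may therefore bound it assuming $R_{\mathbf x}=R_{\mathbf W}=R_{\mathbf v}=1$.

Fix the sample, and define two subsets of $\mathbb R^m$, both containing $\mathbf 0$:

$$H_t=\big\{(\mathbf v^\top\mathbf h_t^{(i)})_i:\ \mathbf W,\Theta,\mathbf v\text{ admissible}\big\},\qquad A_t=\big\{(\mathbf w^\top\mathbf x_t^{(i)})_i:\|\mathbf w\|_2\le1\big\}+\sqrt h\,H_{t-1}.$$

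Let $\mathbf w_j,\mathbf u_j$ be the rows of $\mathbf W,\mathbf U$, and set $\lambda_j=\max(\|\mathbf w_j\|_2,h^{-1/2})$. Then

$$\sum_j\lambda_j^2\le2,\qquad\|\mathbf w_j/\lambda_j\|_2\le1,\qquad\|\mathbf u_j/\lambda_j\|_2\le\sqrt h .$$

So the vector of pre-activations of unit $j$ at time $t$ is $\lambda_j\mathbf a_j$ for some $\mathbf a_j\in A_t$. Equation 1 now reads

$$(\mathbf v^\top\mathbf h_t^{(i)})_i=\beta\,(\mathbf v^\top\mathbf h_{t-1}^{(i)})_i+\alpha\sum_jv_j\lambda_j\,\sigma(\mathbf a_j).$$

Since $\sum_j|v_j|\lambda_j\le\sqrt2$ by Cauchy–Schwarz,

$$Z(H_t)\le\beta Z(H_{t-1})+\sqrt2\,\alpha M_t,\qquad M_t=\max\big\{Z(\sigma(A_t)),\,Z(-\sigma(A_t))\big\}.$$

The two variables in the maximum are nonnegative and have the same law. Contraction with $G(s)=\max(s,0)^2$ therefore gives

$$\mathbb EM_t^2\le2\,\mathbb EZ(\sigma(A_t))^2\le2\,\mathbb EZ(A_t)^2 .$$

Also, $Z(A_t)=\|\sum_i\epsilon_i\mathbf x_t^{(i)}\|_2+\sqrt h\,Z(H_{t-1})$, and the first summand has second moment at most $m$. Writing $\rho_t=(\mathbb EZ(H_t)^2)^{1/2}$, the triangle inequality in $L^2$ yields

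$$\rho_t\le\beta\rho_{t-1}+2\alpha\big(\sqrt m+\sqrt h\,\rho_{t-1}\big),\qquad\rho_0=0 .$$

Thus $\mathbb EZ(H_T)\le\rho_T\le2\alpha\sqrt m\sum_{s<T}(\beta+2\alpha\sqrt h)^s$. Substituting into Equation 5 proves the theorem. ■

### A.2 Proofs of Theorems 2 and 3

Put $\tau=\alpha\sum_{s=0}^{T-1}(\alpha+\beta)^s$. Let $\mathbf h'_t$ be the states for a second pair $\mathbf W',\mathbf U'$, with $\mathbf U'$ orthogonal, and let $\Delta$ denote unprimed minus primed quantities. ReLU is 1-Lipschitz with $\sigma(0)=0$, and $\mathbf U\mathbf h-\mathbf U'\mathbf h'=(\Delta\mathbf U)\mathbf h+\mathbf U'\Delta\mathbf h$. Hence

$$\begin{aligned}\|\mathbf h_t\|_2&\le(\alpha+\beta)\|\mathbf h_{t-1}\|_2+\alpha R_{\mathbf W}R_{\mathbf x},\\ \|\Delta\mathbf h_t\|_2&\le(\alpha+\beta)\|\Delta\mathbf h_{t-1}\|_2+\alpha\big(R_{\mathbf x}\|\Delta\mathbf W\|_2+\|\mathbf h_{t-1}\|_2\|\Delta\mathbf U\|_2\big).\end{aligned}$$

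Iterating gives, for $t\le T$,

$$\|\mathbf h_t\|_2\le\tau R_{\mathbf W}R_{\mathbf x},\qquad\|\Delta\mathbf h_t\|_2\le\tau R_{\mathbf x}\|\Delta\mathbf W\|_2+\tau^2R_{\mathbf W}R_{\mathbf x}\|\Delta\mathbf U\|_2.\tag{6}$$

**Proof of Theorem 2.** Here $\alpha+\beta\le1-\alpha$, so $\tau\le\min(\alpha T,1)$. The admissible triples $(\mathbf W,\mathbf U,\mathbf v)$ lie in the unit ball of $\mathbb R^D$ for the norm

$$\max\big(\|\mathbf W\|_2/R_{\mathbf W},\ \|\mathbf U\|_2,\ \|\mathbf v\|_2/R_{\mathbf v}\big).$$

Take a maximal $\eta$-separated set of admissible triples, with $\eta=2/(3\sqrt m)$. Comparing volumes shows that it has at most $(1+2/\eta)^D=(1+3\sqrt m)^D$ elements.

Every admissible triple is within $\eta$ of an element of this set. By Equation 6, the two predictions differ by at most $\mathcal C(2\tau+\tau^2)\eta\le3\mathcal C\tau\eta$. The two gaps thus differ by at most $6\mathcal C\tau\eta=4\mathcal C\tau/\sqrt m$. Equation 3 and a union bound over the set finish the proof. ■

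**Proof of Theorem 3.** Here $\tau\le\alpha T$, and the loss is $R_{\mathbf v}$-Lipschitz in $\mathbf h_T$. Perturb one entry of $\mathbf W$ or $\Theta$ in Equation 6, divide by the size of the perturbation, and let that size tend to zero. This gives both bounds wherever the derivatives exist.

At a kink of ReLU, backpropagation computes the formal derivative

$$\dot{\mathbf h}_t=\alpha\mathbf D_t\big(\dot{\mathbf W}\mathbf x_t+\dot{\mathbf U}\mathbf h_{t-1}+\mathbf U\dot{\mathbf h}_{t-1}\big)+\beta\dot{\mathbf h}_{t-1},$$

where $\mathbf D_t$ is diagonal with entries in $[0,1]$. This obeys the same recursive inequality as $\Delta\mathbf h_t$, so the bounds hold for it too. ■

### A.3 Proof of Theorem 4

The first active time step encodes $2m$ inputs as orthogonal vectors, losing only logarithmic factors in length. The recurrent matrix then passes to the output exactly those inputs that are missing from the sample.

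**Data.** Put $d=K-2$ and $N=2^d=2m$, so that $h=NK$. For $\mathbf a\in\{0,1\}^d$, let $\mathbf X_{\mathbf a}$ be the sequence whose only nonzero term is

$$\mathbf x_{T-1}=\frac{(\mathbf a,\ \sqrt K)}{\sqrt{2K}}.$$

This vector has norm at most $1$. Draw $\mathbf a$ uniformly, and let the label always be $y=0$.

**Input weights.** Identify $\mathbb R^h$ with $\mathbb R^N\otimes\mathbb R^K$, indexing the hidden units by $(\mathbf b,j)\in\{0,1\}^d\times\{0,\dots,K-1\}$. Let row $(\mathbf b,j)$ of $\mathbf W$ be

$$\frac{\big(\mathbf b,\ (1-j)/\sqrt K\big)}{\sqrt{2Kh}}.$$

Each row has squared norm at most $1/h$, so $\|\mathbf W\|_F\le1$. On input $\mathbf X_{\mathbf a}$, Equation 1 gives

$$\mathbf h_{T-1}=\alpha\mathbf z_{\mathbf a},\qquad\mathbf h_T=\alpha^2\sigma(\mathbf U\mathbf z_{\mathbf a})+\alpha\beta\,\mathbf z_{\mathbf a},\qquad\text{where}\quad\mathbf z_{\mathbf a}(\mathbf b,j)=\frac{\sigma(\mathbf a^\top\mathbf b+1-j)}{2K\sqrt h}.$$

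**Parity.** Let $\mathbf c=(c_0,\dots,c_{K-1})=(1,-3,4,-4,4,\dots)$, so that $\|\mathbf c\|_2\le4\sqrt K$. For integers $0\le s\le d$,

$$\sum_jc_j\,\sigma(s+1-j)=(-1)^s.$$

Indeed, the left side is $1$ at $s=0$, and its increment from $s-1$ to $s$ is $c_0+\dots+c_s=2(-1)^s$.

Define the pairwise orthogonal vectors $\chi_{\mathbf a}=((-1)^{\mathbf a^\top\mathbf b})_{\mathbf b}\in\mathbb R^N$. Let $\mathbf e\in\mathbb R^K$ be the basis vector with index $K-1$. The parity identity and the inequality $\mathbf a^\top\mathbf b\le K-2$ give, respectively,

$$(\mathbf I\otimes\mathbf c^\top)\mathbf z_{\mathbf a}=\frac{\chi_{\mathbf a}}{2K\sqrt h},\qquad(\mathbf I\otimes\mathbf e^\top)\mathbf z_{\mathbf a}=\mathbf 0.\tag{7}$$

**Recurrent weights.** Given the sample, let $\mathbf P$ be the orthogonal projection onto the span of those $\chi_{\mathbf a}$ for which $\mathbf X_{\mathbf a}$ was not drawn. Fix $\mathbf J\in SO(K)$ with $\mathbf J\mathbf c=\|\mathbf c\|_2\,\mathbf e$, and set

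$$\mathbf U=\mathbf P\otimes\mathbf J+(\mathbf I-\mathbf P)\otimes\mathbf I.\tag{8}$$

In an orthonormal eigenbasis of $\mathbf P$, this matrix is block diagonal with blocks $\mathbf J$ and $\mathbf I$. So it lies in $SO(h)$, the range of the EXPRNN mapping. Appendix A.4 realizes it with VPRNN.

Since $\mathbf e^\top\mathbf J=\mathbf c^\top/\|\mathbf c\|_2$, Equation 7 gives

$$(\mathbf I\otimes\mathbf e^\top)\mathbf U\mathbf z_{\mathbf a}=\frac{\mathbf P\chi_{\mathbf a}}{2K\sqrt h\,\|\mathbf c\|_2}.$$

**Output.** Take the unit vector $\mathbf v=(\mathbf 1\otimes\mathbf e)/\sqrt N$. By Equation 7, $\mathbf v^\top\mathbf z_{\mathbf a}=0$, so

$$f(\mathbf X_{\mathbf a})=\frac{\alpha^2\,\mathbf 1^\top\sigma(\mathbf P\chi_{\mathbf a})}{2K\sqrt{hN}\,\|\mathbf c\|_2}.$$

The denominator is at most $8K^2N$. If $\mathbf X_{\mathbf a}$ was drawn, then $\mathbf P\chi_{\mathbf a}=\mathbf 0$ and the loss is zero. Otherwise $\mathbf P\chi_{\mathbf a}=\chi_{\mathbf a}$, which has at least $N/2$ entries equal to $+1$, so the loss is at least $\alpha^2/(16K^2)$.

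At least half of the $N=2m$ inputs were not drawn. The expected loss is therefore at least $\alpha^2/(32K^2)$. ■

### A.4 Realization by the VPRNN Mapping

Write $K=2^r$, and label each unit $(\mathbf b,j)$ by its $d+r$ bits. A *layer on a bit* rotates every pair of coordinates differing only in that bit, each pair through its own angle.

Let $\mathbf G$ be the $d$-fold tensor power of the rotation $\frac1{\sqrt2}\begin{pmatrix}1&1\\-1&1\end{pmatrix}$. It sends $\chi_{\mathbf a}$ to a multiple of the basis vector indexed by $\mathbf a$. Hence $\mathbf P=\mathbf G^\top\mathbf E\mathbf G$ for a diagonal $0/1$ matrix $\mathbf E$, and Equation 8 becomes

$$\mathbf U=(\mathbf G^\top\otimes\mathbf I)\,\big(\mathbf E\otimes\mathbf J+(\mathbf I-\mathbf E)\otimes\mathbf I\big)\,(\mathbf G\otimes\mathbf I).$$

Each outer factor is a product of $d$ layers.

To construct $\mathbf J$, start from $\mathbf c$ and process the $r$ bits of $j$ in turn. Rotate each pair so that the entry whose current bit is $0$ vanishes and the other entry is nonnegative. Zeros created at earlier steps persist, so the result is $\|\mathbf c\|_2\,\mathbf e$. Using these angles in the blocks where $\mathbf E$ is $1$, and zero angles elsewhere, expresses the middle factor as $r$ layers.

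Appending $r$ identity layers brings the total to $k=2(d+r)=2\log_2h$. The sequence of bits used does not depend on the sample. So layer $i$ is $\Pi_i\mathbf R_i\Pi_i^\top$ for a fixed permutation $\Pi_i$, and we may number the units so that $\Pi_1=\mathbf I$. With $\Pi_{k+1}=\mathbf I$ and $\mathbf Q_i=\Pi_i^\top\Pi_{i+1}$, we obtain $\mathbf U=\mathbf R_1\mathbf Q_1\cdots\mathbf R_k\mathbf Q_k$. ■

### A.5 Details of Corollary 1

Take $T=2$, $\beta=\delta=1/2$ and $\alpha=1/(4\kappa)$. These gates satisfy $\beta\le1-2\alpha\kappa$, so Equation 4 cannot hold. Its right side is less than $384K^2$, which gives

$$\kappa\ge\frac{\sqrt m}{1536K^2}=\frac{\sqrt h}{1536\sqrt2\,K^{5/2}}.$$

Since $K\le\log_2h$ and $1536\sqrt2<2200$, the corollary follows. ■
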